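# A Pythagorean Proof of Parameter-free Regret Bounds in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the parameter-free regret bound of Cutkosky and Orabona. Append the sum of squared gradient norms to the sum of gradients as one extra coordinate, normalize, and read off a betting fraction. The resulting wealth is controlled by the Pythagorean theorem and the concavity of the square root. The proof has no inner learning algorithm, projection, integral or Fenchel conjugate. One more triangle inequality carries it from Hilbert spaces to $(2,\lambda)$-uniformly convex spaces. The bound obtained is never larger than the original, constants included, and the cost per round is the same.

## 1 Parameter-Free Regret with Squared Gradients

In online linear optimization over a real Banach space $B$, a learner chooses $w_t\in B$ in round $t$ and then sees $g_t\in B^\star$ with $\|g_t\|_\star\le1$. Its regret against $u\in B$ is
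$$R_T(u)=\sum_{t=1}^T\langle g_t,w_t-u\rangle .$$
Taking $g_t$ to be a subgradient makes this an upper bound on the regret for convex losses. A *parameter-free* learner competes with every $u$ without being told $\|u\|$, which necessarily costs a logarithmic factor [18].

The main result of Cutkosky and Orabona [3, Theorem 1 and Section 3] is that such a learner can also adapt to $V_T=\sum_{t\le T}\|g_t\|_\star^2$, with updates as cheap as those of gradient descent. For any $\epsilon>0$ and any $(2,\lambda)$-uniformly convex space, they obtain
$$R_T(u)=O\Big(\epsilon+\|u\|\max\big(L,\sqrt{V_TL}\big)+\|u\|\sqrt{V_T/\lambda}\Big),\qquad L=\ln\Big(1+\tfrac{\|u\|}{\epsilon}\,\mathrm{poly}(1+V_T)\Big).$$
We prove this in the explicit form
$$R_T(u)\le\epsilon+2\|u\|\sqrt{\Lambda(1+V_T+\Lambda)}+\|u\|\sqrt{V_T/\lambda},\qquad \Lambda=\ln_+\frac{2\|u\|(1+V_T)^{3/2}}{\epsilon}.\tag{1}$$
Section 2 treats Hilbert spaces, including $\mathbb R$, where the last term is not needed. Section 3 completes the proof of (1). Section 4 recovers the separate $d$-dimensional bound of [3, Theorem 8]. The simplification comes from changing the betting rule, so our theorems concern different algorithms from those of [3].

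The original proof learns a betting fraction with the Online Newton Step (ONS) [7], compares it with the best constant fraction, and estimates a Fenchel conjugate. It then runs a second learner to find a direction. Later proofs take four routes.

- **Another inner learner.** Cutkosky and Sarlós [4] replace ONS by clipped Follow-the-Regularized-Leader (FTRL). This still needs an inner regret bound and a tuned comparison fraction.
- **Mixtures.** Van der Hoeven [8] averages over all fractions, as Squint [13] does. The one-round inequality is then immediate. The work moves to estimating the integral, evaluating it in each round, and lifting the result from one dimension.
- **An explicit potential.** FreeGrad, by Mhammedi and Koolen [16], is the closest to our approach. For a gradient sum $\theta$ it uses the potential $V^{-1/2}\exp\big(\|\theta\|^2/(2V+2\|\theta\|)\big)$ in Euclidean space. Its leading constant is better than ours, but its one-round inequality is a substantial technical result with an appendix of its own.
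- **General regret frameworks.** Jacobsen and Cutkosky [10] use mirror descent with a specially designed regularizer. Kwon [14] and Grand-Clément, Kwon and Orabona [6] run regret minimizers on a cone in one more dimension, and [6] handles non-Euclidean norms directly. Their extra coordinate records the learner's loss, whereas ours records $\|g_t\|_\star^2$.

Our contribution is a potential for which both the one-round inequality and the conversion to regret take a few lines. A shrinkage step then takes the place of the direction learner.

**Notation.** We write $\langle g,w\rangle$ for the value of $g\in B^\star$ at $w\in B$, and identify a Hilbert space with its dual. Also $\ln_+x=\ln\max(x,1)$, and
$$\theta_t=-\sum_{i\le t}g_i,\qquad V_t=\sum_{i\le t}\|g_i\|_\star^2,\qquad A_t=1+V_t,\qquad W_t=\epsilon-\sum_{i\le t}\langle g_i,w_i\rangle .$$

## 2 Online Linear Optimization via a Right Triangle

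We use the betting viewpoint of [15, 17]. The quantity $W_t$ is the learner's *wealth*, and
$$R_T(u)=\epsilon-W_T+\langle\theta_T,u\rangle.\tag{2}$$
So the wealth must be large whenever $\theta_T$ is large.

Consider the right triangle with legs $A_t$ and $\|\theta_t\|$ and hypotenuse $S_t$. We bet the fraction $\theta_t/(2S_t)$ of our wealth, which automatically has norm at most $1/2$. We will show that the log-wealth keeps up with $(S_t-A_t)/2$. The algorithm stores $\theta_t$ under a second name, $p_t$, because Section 3 changes that one line.

> **Algorithm 1: Betting with a right triangle**
>
> **Require:** $\epsilon>0$. **Initialize:** $W_0=\epsilon$, $p_0=0$, $S_0=1$.
>
> For $t=1,2,\dots$
> 1. Play $w_t=W_{t-1}\,p_{t-1}/(2S_{t-1})$, receive $g_t$, and update $W_t,\theta_t,A_t$.
> 2. Set $p_t=\theta_t$.
> 3. Set $S_t=\sqrt{A_t^2+\|p_t\|^2}$.

**Theorem 1.** *Let $B$ be a Hilbert space and let $\Lambda$ be as in (1). For all $T$ and all $u\in B$, Algorithm 1 satisfies*
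$$R_T(u)\le\epsilon+2\|u\|\sqrt{\Lambda(A_T+\Lambda)}.$$

*Proof.* Expanding the square gives, here with equality,
$$\|p_t\|^2\le\|p_{t-1}\|^2-2\langle g_t,p_{t-1}\rangle+\|g_t\|_\star^2.\tag{3}$$
Fix $t$ and write $S=S_{t-1}$, $A=A_{t-1}$, $a=\|g_t\|_\star^2$ and $x=-\langle g_t,p_{t-1}\rangle/(2S)$. Then $a\le1\le A\le S$, $|x|\le1/2$, and $W_t=(1+x)W_{t-1}>0$. Since $\|p_{t-1}\|^2=S^2-A^2$,
$$x^2\le\frac a4\Big(1-\frac{A^2}{S^2}\Big)\le\frac a2\Big(1-\frac AS\Big).$$
By concavity of the square root and (3),
$$S_t-S\le\frac{S_t^2-S^2}{2S}\le\frac{4Sx+a+2Aa+a^2}{2S}\le2x+\frac{aA}{S}+\frac aA .$$
Hence $\Phi_t=(S_t-A_t)/2\ge0$ satisfies
$$\Phi_t-\Phi_{t-1}\le x-x^2+\frac a{2A}\le\ln(1+x)+\ln\Big(1+\frac aA\Big)=\ln\frac{W_tA_t}{W_{t-1}A_{t-1}}.$$
Here we used the standard bounds $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$ (see [2]) and $\ln(1+y)\ge y/2$ for $y\in[0,1]$. Summing from $\Phi_0=0$ gives
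$$W_T\ge\epsilon\,e^{\Phi_T}/A_T.\tag{4}$$

To pass to regret, let $h_c(s)=2\sqrt{s(c+s)}$, so that $\|p_T\|=\sqrt{S_T^2-A_T^2}=h_{A_T}(\Phi_T)$. For $0\le c\le A_T$ and $s,s'\ge0$,
$$h_c(s)\le h_c(s')+2\sqrt{A_T}\,e^{s-s'}.\tag{5}$$
For $s\le s'$ this holds because $h_c$ increases. For $s>s'$ it holds because $h_c$ is concave with $h_c(0)=0$, hence subadditive, and $h_c(y)\le2\sqrt{A_T}(1+y)\le2\sqrt{A_T}\,e^y$ for $y\ge0$.

Take $c=A_T$, $s=\Phi_T$ and $s'=\Lambda$. The definition of $\Lambda$ gives $2\|u\|\sqrt{A_T}\,e^{-\Lambda}\le\epsilon/A_T$, so (4) and (5) yield
$$\|u\|\,\|p_T\|\le\|u\|\,h_{A_T}(\Lambda)+W_T.\tag{6}$$
Since $p_T=\theta_T$, the theorem follows from (2). ∎

Each round takes a constant number of vector operations. Tracking log-wealth by a Huber-type function with a telescoping overhead appears in Kempka, Kotłowski and Warmuth [12], whose regret bound has the logarithm outside the square root. Our $\Phi_t$ is a smooth "pseudo-Huber" function at scale $A_t$, so the small and large regimes of $\|\theta_t\|$ need no separate treatment. The bound on $S_t-S$ is the familiar step behind Blackwell's theorem [1] and Follow-the-Leader on a ball [9].

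## 3 From Hilbert Spaces to Banach Spaces

A Banach space is *$(2,\lambda)$-uniformly convex*, for $\lambda>0$, if
$$\|x+z\|^2+\|x-z\|^2\ge2\|x\|^2+2\lambda\|z\|^2\qquad\text{for all }x,z\in B.\tag{7}$$
For example, the $\ell_p$ norm with $1<p\le2$ has $\lambda=p-1$. We use the usual dual form of (7), proved in Appendix A. Each $\theta\in B^\star$ has a unit vector $y(\theta)\in B$ with $\langle\theta,y(\theta)\rangle=\|\theta\|_\star$, and for all $g\in B^\star$,
$$\|\theta-g\|_\star^2\le\|\theta\|_\star^2-2\|\theta\|_\star\langle g,y(\theta)\rangle+\|g\|_\star^2/\lambda.\tag{8}$$

This differs from (3) only by the factor $1/\lambda$. Carrying that factor through Section 2 would multiply $\ln A_T$ by about $1/\lambda$, which is weaker than the result of [3]. We remove it by shortening $\theta_t$ before betting.

> **Algorithm 2: Betting on a shortened sum**
>
> Run Algorithm 1 with line 2 replaced by
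> $$p_t=r_t\,y(\theta_t),\qquad r_t=\max\big(\|\theta_t\|_\star-\sqrt{V_t/\lambda},\,0\big).$$

**Theorem 2.** *If $B$ is $(2,\lambda)$-uniformly convex, Algorithm 2 satisfies (1) for all $T$ and all $u\in B$.*

*Proof.* Fix $t$ and write $n=\|\theta_{t-1}\|_\star$, $r=r_{t-1}$, $a=\|g_t\|_\star^2$ and $s=-\langle g_t,y(\theta_{t-1})\rangle$. Note that $0\le n-r\le\sqrt{V_{t-1}/\lambda}$. By (8) and the triangle inequality in the Euclidean plane,
$$\|\theta_t\|_\star\le\sqrt{(n+s)^2+a/\lambda}\le|r+s|+\sqrt{(n-r)^2+a/\lambda}\le|r+s|+\sqrt{V_t/\lambda}.$$
Thus $r_t^2\le(r+s)^2\le r^2+2rs+a$, which is (3).

The derivation of (6) used only (3) and $p_0=0$, so (6) holds here too. Combine it with (2) and $\|\theta_T\|_\star\le\|p_T\|+\sqrt{V_T/\lambda}$. ∎

This completes the proof of the main result. Each round computes one dual norm and one vector $y(\theta_t)$, as the FTRL direction learner in [3] does. For $\ell_p$ norms on $\mathbb R^d$ this takes $O(d)$ time.

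For a norm that fails (7), the result of [3] assumes that a learner $y_t$ on the unit ball is supplied. Theorem 1 covers that case through their identity
$$\langle g_t,z_ty_t-u\rangle=\langle g_t,y_t\rangle\,(z_t-\|u\|)+\|u\|\,\big\langle g_t,\,y_t-u/\|u\|\big\rangle ,$$
where $u/\|u\|$ is read as $0$ if $u=0$. Let $z_t$ come from Algorithm 1 on $\mathbb R$ with gradients $\langle g_t,y_t\rangle$, and play $z_ty_t$. Summing gives (1), with $\sqrt{V_T/\lambda}$ replaced by the regret of the supplied learner.

## 4 Directional Bounds through a Quadratic Leader

In dimension $d$, Theorem 8 of [3] replaces $\|u\|^2V_T$ by $d\sum_t\langle g_t,u\rangle^2$, for any norm. That statement is not needed for (1). It also has a short proof, by a one-round inequality followed by (5).

Choose coordinates in which $\|x\|_2^2\le d\|x\|^2$ on $B$ and $\|g\|_2^2\le d\|g\|_\star^2$ on $B^\star$ (Appendix A). Define
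$$M_t=\tfrac14I+\sum_{i\le t}g_ig_i^\top,\qquad F_t(v)=\langle\theta_t,v\rangle-v^\top M_tv .$$

> **Algorithm 3: Betting on the quadratic leader**
>
> In round $t$, play $w_t=W_{t-1}v_t$, where $v_t$ maximizes $F_{t-1}$ over $\|v\|\le1/2$.

**Theorem 3.** *Let $B$ have dimension $d$. For all $T$ and all $u\in B$, Algorithm 3 satisfies*
$$R_T(u)\le\epsilon+2\sqrt{\Gamma\sum_{t=1}^T\langle g_t,u\rangle^2+\Gamma^2\|u\|^2},\qquad\Gamma=\ln_+\frac{2e^{d/16}(1+4V_T)^{d+1/2}\|u\|}{\epsilon}.$$

*Proof.* Let $\Psi_t=\max_{\|v\|\le1/2}F_t(v)\ge0$, so that $\Psi_0=0$. Fix $t$ and let $x=-\langle g_t,v_t\rangle$. Then $|x|\le1/2$ and $W_t=(1+x)W_{t-1}>0$.

Whenever $\|v_t+z\|\le1/2$, first-order optimality gives $F_{t-1}(v_t+z)\le\Psi_{t-1}-z^\top M_{t-1}z$. Adding $F_t-F_{t-1}$ and completing the square in $z$,
$$F_t(v_t+z)\le\Psi_{t-1}+x-x^2-(1-2x)\langle g_t,z\rangle-z^\top M_tz\le\Psi_{t-1}+\ln(1+x)+g_t^\top M_t^{-1}g_t .$$
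The last term equals $1-\det M_{t-1}/\det M_t$, which is at most $\ln(\det M_t/\det M_{t-1})$. Sum over $t$ and apply the AM–GM inequality to the eigenvalues of $4M_T$:
$$\Psi_T\le\ln(W_T/\epsilon)+\ln\det(4M_T)\le\ln(W_T/\epsilon)+d\ln(1+4V_T).$$
Let $K>0$ be the right-hand side plus $d/16$.

The case $u=0$ follows from $W_T>0$. Otherwise put $\hat u=u/\|u\|$ and $q=\sum_t\langle g_t,\hat u\rangle^2\le A_T$. Evaluating $F_T$ at $\eta\hat u$, with $\eta=\sqrt{K/(q+4K)}\le1/2$, gives
$$\langle\theta_T,\hat u\rangle\le\eta q+\frac K\eta=\frac{2\sqrt K\,(q+2K)}{\sqrt{q+4K}}\le h_q(K).$$
By (5) and the definitions of $K$ and $\Gamma$, we have $\|u\|h_q(K)\le\|u\|h_q(\Gamma)+W_T$. Now use (2). ∎

A round costs one rank-one update and one projection in the $M_t$-norm, the same as ONS. The ingredients of this section are largely known. The determinant argument is from [7], and a norm-constrained quadratic potential underlies Matrix-FreeGrad [16]. Following the leader on these quadratics directly makes the exp-concavity lemma of [3] unnecessary, and (5) replaces its conjugate calculations.

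## 5 Conclusions

The parameter-free bound of Cutkosky and Orabona follows from a closed-form bet and one telescoping inequality. The norm enters only through (3), and shortening the gradient sum enforces (3) in every $(2,\lambda)$-uniformly convex space. We have not tried to optimize the logarithmic factor, which is sharper in some later work [10]. The constraint-set reduction of [3] is a black box, so it applies to these algorithms unchanged.

## Appendix

Appendix A proves the two textbook facts about norms used above. Appendix B checks that our bounds imply those of [3], and is not part of any proof.

### A Two Facts about Banach Spaces

**Proof of (8).** If $\theta=0$, let $y(\theta)$ be any unit vector. Otherwise take unit vectors $y_n$ with $\langle\theta,y_n\rangle\to\|\theta\|_\star$. Then $\|(y_n+y_m)/2\|\to1$, so the sequence is Cauchy by (7). Let $y(\theta)$ be its limit.

The function $f(x)=\|x\|^2-2\langle\theta,x\rangle+\|\theta\|_\star^2$ is nonnegative and vanishes at $b=\|\theta\|_\star\, y(\theta)$. By (7),
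$$f(b+z)\ge2f(b+z/2)+\lambda\|z\|^2/2.$$
Iterating gives $f(b+z)\ge\lambda\|z\|^2(\frac12+\frac14+\cdots)=\lambda\|z\|^2$. Therefore
$$\|\theta-g\|_\star^2=\sup_x\big[2\langle\theta-g,x\rangle-\|x\|^2\big]\le\|\theta\|_\star^2-2\langle g,b\rangle+\sup_z\big[-2\langle g,z\rangle-\lambda\|z\|^2\big],$$
and the last supremum is $\|g\|_\star^2/\lambda$. ∎

Ding, Lee and Peres [5], extending Kallenberg and Sztencel [11], use an inequality of this kind to compare martingales in smooth spaces with planar ones. The proof of Theorem 2 is a deterministic argument in the same spirit.

**Coordinates for Section 4 (Auerbach's lemma).** Take as a basis unit vectors $b_1,\dots,b_d$ maximizing $|\det(b_1,\dots,b_d)|$. By Cramer's rule, each coordinate of $x\in B$ has absolute value at most $\|x\|$. Each dual coordinate $\langle g,b_i\rangle$ has absolute value at most $\|g\|_\star$. Summing squares gives both required inequalities. ∎

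### B Comparison with the Original Bounds

For $u\ne0$, write $k=\|u\|/\epsilon$, $V=V_T$ and $q=\sum_t\langle g_t,u\rangle^2/\|u\|^2$. Theorem 8 of [3] bounds the regret by
$$\epsilon+\|u\|\max\big\{8P,\ 2\sqrt{qQ}\big\},\tag{9}$$
where
$$P=\ln\big(8e^{d/16-1}k(1+4V)^{4.5d}\big),\qquad Q=\ln\big(1+5k^2(8V+2)^{9d+1}\big).$$
The case $d=1$, $q=V$ is the exact form of their Theorem 1. Below we assume that $\Lambda$, respectively $\Gamma$, is positive. Otherwise the bound of Theorem 1, respectively Theorem 3, is just $\epsilon$.

**Theorem 1 implies (9) for $d=1$.** Comparing the arguments of the logarithms gives $2\Lambda\le Q$ and $\Lambda+\frac14\le P$. If $V\ge1+\Lambda$, then
$$h_{1+V}(\Lambda)\le2\sqrt{2V\Lambda}\le2\sqrt{VQ}.$$
Otherwise
$$h_{1+V}(\Lambda)\le2\sqrt{2\Lambda(1+\Lambda)}\le\sqrt2\,(1+2\Lambda)\le8P.$$

**Theorem 2 implies the bound of [3, Section 3].** That bound is the one-dimensional expression, evaluated at $\|u\|$ and $V_T$, plus $O(\|u\|\sqrt{V_T/\lambda})$. The same comparison therefore applies.

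**Theorem 3 implies (9) for every $d$.** Here $\Gamma\le P$ and $2\Gamma\le Q$, so
$$h_q(\Gamma)\le\max\big\{2\sqrt2\,\Gamma,\ 2\sqrt{2q\Gamma}\big\}\le\max\big\{8P,\ 2\sqrt{qQ}\big\}.$$

The big-O displays in [3] suppress the powers of $1+4V$ inside these logarithms, and must be read with those powers restored. Taken literally, they would give $R_T(u)=O(\epsilon)$ at both $u=0$ and $u=\epsilon/\sqrt T$ when the $g_t$ are independent random signs. The first bound makes $W_T$ a martingale bounded below, so it converges almost surely. The second gives $W_T\ge\epsilon\,\theta_T/\sqrt T-O(\epsilon)$, which is almost surely unbounded by the law of the iterated logarithm. No deterministic algorithm can satisfy both for all $T$, which is why we compare with (9).
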